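# Aggregation and Discretization Bounds for Convex Multistage Stochastic Programs: A Short Primal Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuhn bounded the optimal value of a multistage stochastic program from both sides by programs with fewer stages and scenarios. His setting has compact convex decision sets, bounded convex-concave costs, and bounded separable convex constraints. We derive his bounds from one comparison principle, proved by taking the conditional expectation of a feasible strategy. As in the original, aggregation concerns Markov data with invertible affine conditional means, discretization requires suitably coupled approximating processes, and the perturbed data must stay in the domain of the problem. The proof uses neither a Lagrangian nor graphical criteria for conditional independence.

**Key words.** stochastic programming, bounds, aggregation, discretization, Jensen's inequality

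## 1 Introduction

A planning model with many periods and continuously distributed data must usually be simplified twice before it can be solved. Observations are confined to a few dates, and their distribution is replaced by a finite scenario tree. One would like to do this so that the simplified models enclose the true optimal value.

Bounds from discretization rest on the inequalities of Jensen and Edmundson–Madansky. Frauendorfer's barycentric scheme [4] combines the two for multistage problems with a saddle structure, and Maggioni and Pflug [9] obtain bounds from stochastic dominance. A recent survey is [10]. Bounds from aggregation go back to Birge [2] and to Wright [12], who gave decisions and constraints separate filtrations.

Kuhn [6] joined the two techniques for convex problems with random costs and random constraints, and later treated aggregation in continuous time [7]. His main result says that delaying observations yields an upper bound, that advancing them yields a lower bound, and that both bounds survive discretization [6, Theorem 5.4 and Sect. 5.3]. The proofs in [6] pass to a Lagrangian and run through eight chains of inf–sup estimates. Aggregation is first carried out with two auxiliary filtrations, which are then removed. The required conditional independence comes from the Verma–Pearl theorem on d-separation. We are not aware of a simpler proof in the literature.

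The contribution of this article is a shorter proof of the same results. We define what it means for one data process, with its filtration, to be less informative than another. A single argument shows that the optimal value decreases when the cost data become more informative and the constraint data less informative. Every bound in [6] is an instance of this statement. No auxiliary filtrations occur, and neither martingales nor the discretized aggregated programs need estimates of their own. The proof also shows that the upper aggregation bound does not require the Markov property.

The ingredients are known. The bounding programs, their interpretation, and the use of conditional Jensen inequalities are from [6]. Kuhn, Parpas and Rustem [8] use a coupling to turn a solution of the discrete upper bounding problem into a strategy for the original problem, which is the closest precedent for our argument. Pflug and Pichler [11] likewise average strategies over a coupling. Condition (a) of Definition 2.1 is the causality condition of adapted transport [1], a relative of the hypothesis (H) of Brémaud and Yor [3]. What we add is the reduction of all the bounds to one primal comparison.

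Section 2 states the problem and proves the comparison principle. Section 3 deduces the discretization bounds, and Sect. 4 constructs discrete processes to which they apply. Section 5, whose proofs do not depend on Sect. 4, establishes the main result. Section 6 concludes. Appendix A contains the two elementary facts about conditional expectations that we use.

## 2 Problem Formulation

We work on a probability space $(\Omega,\Sigma,P)$ with stages $t=1,\dots,T$. Relations between random vectors hold componentwise and almost surely, and measurability is understood up to null sets. Histories carry superscripts, as in $x^t=(x_1,\dots,x_t)$ and $X^t=X_1\times\dots\times X_t$.

The data form an integrable process $\zeta=(\eta,\xi)$. The cost parameter $\eta_t$ and the constraint parameter $\xi_t$ lie in closed convex subsets $\Theta_t$ and $\Xi_t$ of Euclidean spaces, whose products over all stages are $\Theta$ and $\Xi$. The natural filtration $\mathbb F$ consists of the σ-algebras $\mathcal F^t=\sigma(\zeta^t)$. The assumptions of [6] are in force throughout:

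(C1) the cost $c_t:X^t\times\Theta_t\to\mathbb R$ is a bounded, Borel, subdifferentiable saddle function, convex in its first argument and concave in its second;

(C2) the constraint function $f_t:X^t\times\Xi_t\to\mathbb R^{m_t}$ has the form $f_t(x^t,\xi_t)=g_t(x^t)+h_t(\xi_t)$, where the components of $g_t$ and $h_t$ are bounded, Borel, convex and subdifferentiable;

(C3) the decision set $X_t\subset\mathbb R^{n_t}$ is convex and compact.

Let $\mathbb G=\{\mathcal G^t\}$ and $\mathbb H=\{\mathcal H^t\}$ be filtrations with $\mathcal G^T=\mathcal H^T$. Let $\alpha$ be a $\mathbb G$-adapted process in $\Theta$ and $\beta$ an $\mathbb H$-adapted process in $\Xi$, both integrable. The *program* $\mathcal P(\mathbb G,\mathbb H;\alpha,\beta)$ is

$$
\begin{aligned}
&\text{minimize}\quad E\sum_{t=1}^T c_t(x^t,\alpha_t)\quad\text{over all }\mathbb G\text{-adapted }x\text{ with values in }X^T\\
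&\text{subject to}\quad E\big(f_t(x^t,\beta_t)\mid\mathcal H^t\big)\le0,\qquad t=1,\dots,T.
\end{aligned}
$$

An infeasible program has infimum $+\infty$. The original problem is $\mathcal P:=\mathcal P(\mathbb F,\mathbb F;\eta,\xi)$, whose constraints read $f_t(x^t,\xi_t)\le0$.

**Definition 2.1 (Less Informative).** *Let $\alpha$ and $\bar\alpha$ be integrable processes adapted to $\mathbb G$ and $\bar{\mathbb G}$, respectively. We write $(\mathbb G,\alpha)\preceq(\bar{\mathbb G},\bar\alpha)$ if, for every $t$,*

*(a) $E(w\mid\bar{\mathcal G}^T)$ is $\bar{\mathcal G}^t$-measurable whenever $w$ is bounded and $\mathcal G^t$-measurable;*

*(b) $E(\bar\alpha_t\mid\mathcal G^t)=\alpha_t$.*

Condition (a) is automatic if $\mathcal G^t\subset\bar{\mathcal G}^t$.

**Proposition 2.2 (Comparison Principle).** *Let $\mathcal Q=\mathcal P(\mathbb G,\mathbb H;\alpha,\beta)$ and $\bar{\mathcal Q}=\mathcal P(\bar{\mathbb G},\bar{\mathbb H};\bar\alpha,\bar\beta)$ be programs with*

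$$(\mathbb G,\alpha)\preceq(\bar{\mathbb G},\bar\alpha)\qquad\text{and}\qquad(\bar{\mathbb H},\bar\beta)\preceq(\mathbb H,\beta).$$

*Under (C1)–(C3), we have $\inf\bar{\mathcal Q}\le\inf\mathcal Q$.*

*Proof.* Let $x$ be feasible for $\mathcal Q$, and put

$$\bar x:=E(x\mid\bar{\mathcal G}^T).$$

This strategy lies in $X^T$ by (C3), and it is $\bar{\mathbb G}$-adapted by part (a) of the first relation. It costs no more than $x$, because

$$E\,c_t(\bar x^t,\bar\alpha_t)\;\le\;E\,c_t(x^t,\bar\alpha_t)\;\le\;E\,c_t(x^t,\alpha_t).$$

Both steps are Jensen's inequality (Lemma A.1). The first uses convexity and conditions on $\bar{\mathcal G}^T$, which fixes $\bar\alpha_t$. The second uses concavity and conditions on $\mathcal G^t$, which fixes $x^t$ and averages $\bar\alpha_t$ to $\alpha_t$.

It remains to check the constraints. Jensen's inequality and part (b) of the second relation give

$$g_t(\bar x^t)\le E\big(g_t(x^t)\mid\bar{\mathcal G}^T\big),\qquad h_t(\bar\beta_t)\le E\big(h_t(\beta_t)\mid\bar{\mathcal H}^t\big).$$

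Add these and integrate over an event $B\in\bar{\mathcal H}^t\subset\bar{\mathcal G}^T$. With $\varphi:=f_t(x^t,\beta_t)$ and $w:=P(B\mid\mathcal H^T)\ge0$, we obtain

$$E\big(1_B\,f_t(\bar x^t,\bar\beta_t)\big)\;\le\;E(1_B\,\varphi)\;=\;E(w\,\varphi)\;=\;E\big(w\,E(\varphi\mid\mathcal H^t)\big)\;\le\;0.\tag{2.1}$$

The first equality holds since $\varphi$ is $\mathcal H^T$-measurable. The second holds since $w$ is $\mathcal H^t$-measurable, by part (a) of the second relation. As $B\in\bar{\mathcal H}^t$ was arbitrary, $\bar x$ is feasible for $\bar{\mathcal Q}$. □

**Remark 2.3.** If $\mathcal G^t\subset\mathcal H^t$ for all $t$, feasibility of $x$ means $\varphi\le0$. The first inequality in (2.1) then finishes the proof, and part (a) of the second relation is not needed.

## 3 Bounds from Discretization

**Definition 3.1 (Upper and Lower Approximations).** *An integrable process $\zeta^u=(\eta^u,\xi^u)$ in $\Theta\times\Xi$, with natural filtration $\mathbb F^u=\{\mathcal F^{u,t}\}$, is an upper approximation of $\zeta$ if, for all $t$ and all bounded $w$,*

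$$E(w\mid\mathcal F^T)\text{ is }\mathcal F^t\text{-measurable if }w\text{ is }\mathcal F^{u,t}\text{-measurable},\tag{3.1a}$$

$$E(w\mid\mathcal F^{u,T})\text{ is }\mathcal F^{u,t}\text{-measurable if }w\text{ is }\mathcal F^{t}\text{-measurable},\tag{3.1b}$$

$$E(\xi^u\mid\mathcal F^T)=\xi,\qquad E(\eta\mid\mathcal F^{u,T})=\eta^u.\tag{3.1c}$$

*An integrable process $\zeta^l=(\eta^l,\xi^l)$ in $\Theta\times\Xi$, with natural filtration $\mathbb F^l$, is a lower approximation of $\zeta$ if $\zeta$ is an upper approximation of $\zeta^l$.*

These are conditions (3.1) and (3.2) of [6].¹ By the tower property, they imply

$$(\mathbb F^u,\eta^u)\preceq(\mathbb F,\eta)\qquad\text{and}\qquad(\mathbb F,\xi)\preceq(\mathbb F^u,\xi^u).\tag{3.2}$$

**Theorem 3.2** ([6, Theorems 3.1 and 3.2])**.** *Under (C1)–(C3), any lower and upper approximations of $\zeta$ satisfy*

$$\inf\mathcal P(\mathbb F^l,\mathbb F^l;\eta^l,\xi^l)\;\le\;\inf\mathcal P\;\le\;\inf\mathcal P(\mathbb F^u,\mathbb F^u;\eta^u,\xi^u).$$

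*Proof.* The right inequality is Proposition 2.2 applied to (3.2). The left one is the same statement with $(\zeta^l,\zeta)$ in place of $(\zeta,\zeta^u)$. □

¹ In [6], conditions (3.1a) and (3.1b) are stated for primal strategies and nonnegative multipliers, respectively. Two-valued strategies and multipliers yield them for indicators, hence for all bounded $w$. The only exceptions are stages at which the decision set is a single point, or at which there is no constraint. There the proof of Proposition 2.2 does not use the corresponding condition. Theorems 3.2 and 5.3 therefore hold under either formulation.

## 4 Construction of Scenarios

As in [6, Sect. 4], we construct finitely valued approximations for data of the form

$$\eta=A^{\mathrm o}\hat\eta,\qquad\xi=A^{\mathrm c}\hat\xi.\tag{4.1}$$

Here the vectors $\hat\zeta_t=(\hat\eta_t,\hat\xi_t)$ are independent across stages and lie in compact polytopes $\hat\Theta_t\times\hat\Xi_t$. The maps $A^{\mathrm o}$ and $A^{\mathrm c}$ are linear and invertible, and they send $\prod_t\hat\Theta_t$ into $\Theta$ and $\prod_t\hat\Xi_t$ into $\Xi$. Both they and their inverses are lower block-triangular with respect to the stages. The construction is the barycentric one of [4, 6]. Writing it with explicit random numbers shortens its verification.

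**Proposition 4.1.** *A process of the form (4.1) has finitely valued upper and lower approximations on an extension of the probability space.*

*Proof.* The maps in (4.1) preserve natural filtrations and commute with conditional expectations, so we may assume $\zeta=\hat\zeta$. Exchanging the roles of $\eta$ and $\xi$ exchanges upper and lower approximations, so it suffices to construct $\zeta^u$.

Adjoin independent uniform variables $v_1,\dots,v_T$, independent of $\zeta$. Suppose that $\zeta^{u,t-1}$ has been constructed. For each of its finitely many values, choose finitely many points $e_i\in\Xi_t$ and Borel weights $p_i\ge0$ such that

$$\sum_i p_i(a,b)=1,\qquad\sum_i p_i(a,b)\,e_i=b\qquad\text{for all }(a,b)\in\Theta_t\times\Xi_t.$$

For example, take the vertices and barycentric coordinates of any triangulation of $\Xi_t$. Use $v_t$ to draw a label $I_t$ with probabilities $p_i(\zeta_t)$, and set

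$$\xi^u_t:=e_{I_t},\qquad\eta^u_t:=E(\eta_t\mid\zeta^{u,t-1},I_t).$$

Then $\zeta^u_t$ is a function of $(\zeta^{u,t-1},I_t)$, and hence a finitely valued function of $(\zeta^{u,t-1},\zeta_t,v_t)$. Moreover, $E(\xi^u_t\mid\zeta^t,v^{t-1})=\xi_t$. The tower property gives

$$E(\xi^u_t\mid\mathcal F^t)=\xi_t,\qquad E(\eta_t\mid\mathcal F^{u,t})=\eta^u_t.\tag{4.2}$$

The σ-algebras $\mathcal C=\sigma(\zeta^t,v^t)$ and $\mathcal D=\sigma(\zeta_s,v_s:s>t)$ are independent. By construction, $\mathcal C$ contains $\mathcal F^t$ and $\mathcal F^{u,t}$, while $\mathcal F^T\subset\mathcal F^t\vee\mathcal D$ and $\mathcal F^{u,T}\subset\mathcal F^{u,t}\vee\mathcal D$. For bounded $\mathcal C$-measurable $w$, Lemma A.2 thus yields

$$E(w\mid\mathcal F^T)=E(w\mid\mathcal F^t),\qquad E(w\mid\mathcal F^{u,T})=E(w\mid\mathcal F^{u,t}).$$

This proves (3.1a) and (3.1b), and it turns (4.2) into (3.1c). □

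## 5 Bounds from Stage-Aggregation

Fix a set $K\subset\{1,\dots,T\}$ of retained stages that contains $1$ and $T$, and put

$${\downarrow}(t):=\max\{k\in K:k\le t\},\qquad{\uparrow}(t):=\min\{k\in K:k\ge t\}.$$

Every pair of aggregation operators in [6] has this form, with $K$ their common set of fixed points.

### 5.1 Linear Markov Data

The process $\zeta$ is *Markov* if $P(D\mid\mathcal F^k)=P(D\mid\zeta_k)$ for all $k$ and all $D\in\sigma(\zeta_s:s>k)$. It is *linear Markov* if, in addition,

$$E(\eta_t\mid\mathcal F^s)=H^{\mathrm o}_{t,s}(\eta_s),\qquad E(\xi_t\mid\mathcal F^s)=H^{\mathrm c}_{t,s}(\xi_s)\qquad(s\le t)\tag{5.1}$$

with invertible affine maps. For either superscript, $H_{t,t}$ is the identity and $H_{s,t}:=H_{t,s}^{-1}$. For $r\in\{\downarrow,\uparrow\}$, define a filtration $\mathbb F^r$ and two processes adapted to it by

$$\mathcal F^{r,t}:=\sigma\big(\zeta_k:k\in K,\ k\le r(t)\big),\qquad\eta^r_t:=H^{\mathrm o}_{t,r(t)}(\eta_{r(t)}),\qquad\xi^r_t:=H^{\mathrm c}_{t,r(t)}(\xi_{r(t)}).\tag{5.2}$$

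Unlike in [6], the symbols $\eta^r$ and $\xi^r$ include the affine maps. Since $\mathcal F^{\downarrow,T}=\mathcal F^{\uparrow,T}$, we can form the aggregated programs

$$\mathcal L:=\mathcal P(\mathbb F^\uparrow,\mathbb F^\downarrow;\eta^\uparrow,\xi^\downarrow),\qquad\mathcal U:=\mathcal P(\mathbb F^\downarrow,\mathbb F^\uparrow;\eta^\downarrow,\xi^\uparrow).$$

They are defined only if their data lie in $\Theta\times\Xi$, a requirement that is implicit in [6].

**Proposition 5.1.** *If $\zeta$ is linear Markov and $\alpha$ is either $\eta$ or $\xi$, then*

$$(\mathbb F^\downarrow,\alpha^\downarrow)\preceq(\mathbb F,\alpha)\qquad\text{and}\qquad(\mathbb F,\alpha)\preceq(\mathbb F^\uparrow,\alpha^\uparrow).$$

*Proof.* In the first relation, (a) holds because $\mathcal F^{\downarrow,t}\subset\mathcal F^{\downarrow(t)}\subset\mathcal F^t$. By (5.1), $E(\alpha_t\mid\mathcal F^{\downarrow(t)})=\alpha^\downarrow_t$, and conditioning on $\mathcal F^{\downarrow,t}$ gives (b).

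For the second relation, put $k={\uparrow}(t)$. Part (b) is the identity

$$E(\alpha^\uparrow_t\mid\mathcal F^t)=H_{t,k}\big(H_{k,t}(\alpha_t)\big)=\alpha_t.$$

Part (a) is Lemma A.2 with $\mathcal A=\mathcal F^{\uparrow,T}$, $\mathcal B=\mathcal F^{\uparrow,t}$, $\mathcal C=\mathcal F^k\supset\mathcal F^t$ and $\mathcal D=\sigma(\zeta_s:s>k)$. The lemma applies by the Markov property, since $\zeta_k$ is $\mathcal B$-measurable. □

**Theorem 5.2** ([6, Theorem 5.4])**.** *Let (C1)–(C3) hold, let $\zeta$ be linear Markov, and let the data of $\mathcal L$ and $\mathcal U$ lie in $\Theta\times\Xi$. Then*

$$\inf\mathcal L\;\le\;\inf\mathcal P\;\le\;\inf\mathcal U.$$

*Proof.* By Proposition 5.1, $(\mathbb F,\eta)\preceq(\mathbb F^\uparrow,\eta^\uparrow)$ and $(\mathbb F^\downarrow,\xi^\downarrow)\preceq(\mathbb F,\xi)$. Proposition 2.2 gives the left inequality. In the same way, $(\mathbb F^\downarrow,\eta^\downarrow)\preceq(\mathbb F,\eta)$ and $(\mathbb F,\xi)\preceq(\mathbb F^\uparrow,\xi^\uparrow)$ give the right one. □

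When all maps in (5.1) are identities, this is the martingale case [6, Theorems 5.2 and 5.3]. Since $\mathcal F^{\downarrow,t}\subset\mathcal F^{\uparrow,t}$, Remark 2.3 shows that the upper bound remains true for non-Markov data satisfying (5.1).

### 5.2 Aggregation Combined with Discretization

The programs $\mathcal L$ and $\mathcal U$ depend on the data only through the sampled process $\zeta':=(\zeta_k)_{k\in K}$. For another process $\gamma$ indexed by $K$, define $\mathcal L(\gamma)$ and $\mathcal U(\gamma)$ by substituting $\gamma$ for $\zeta'$ in (5.2), keeping the affine maps. Definitions 2.1 and 3.1 apply equally with $K$ as the set of stages.

**Theorem 5.3** ([6, Sect. 5.3])**.** *In the setting of Theorem 5.2, let $\zeta^l$ and $\zeta^u$ be lower and upper approximations of $\zeta'$ for which the data of $\mathcal L(\zeta^l)$ and $\mathcal U(\zeta^u)$ lie in $\Theta\times\Xi$. Then*

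$$\inf\mathcal L(\zeta^l)\;\le\;\inf\mathcal L\;\le\;\inf\mathcal P\;\le\;\inf\mathcal U\;\le\;\inf\mathcal U(\zeta^u).$$

*Proof.* A relation $\preceq$ between pairs indexed by $K$ persists when the time change $r$ and the affine maps of (5.2) are applied to both sides. Indeed, as $r(T)=T$, condition (a) at stage $t$ is the old condition (a) at stage $r(t)$. Condition (b) persists because affine maps commute with conditional expectations.

Apply this to the relations (3.2) for $(\zeta',\zeta^u)$, using $\downarrow$ for the costs and $\uparrow$ for the constraints. Proposition 2.2 gives the last inequality. The relations for $(\zeta^l,\zeta')$, with the arrows exchanged, give the first. The other two are Theorem 5.2. □

If $\zeta^l$ and $\zeta^u$ are finitely valued, the outer programs have finitely many variables and constraints, and their scenario trees branch only at the stages in $K$. Proposition 4.1 provides finitely valued approximations whenever $\zeta'$ has the form (4.1).

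## 6 Conclusions

The aggregation and discretization bounds of [6] all come from one operation: a feasible strategy is replaced by its conditional expectation given the information of another program. Convexity, concavity and separability enter only in Proposition 2.2. The Markov property enters only once, to verify condition (a) in Proposition 5.1. Since the bounding programs are those of [6], the gap between the bounds is unchanged.

## A Conditional Expectations

Both lemmas are standard; see [5, Chap. 6] for disintegration and for Doob's characterization of conditional independence.

**Lemma A.1 (Jensen's Inequality).** *Let $u$ be an integrable random vector in a closed convex set $C$, and let $v$ be a random vector measurable with respect to a σ-algebra $\mathcal A$. Let $\psi$ be bounded and Borel, and convex and subdifferentiable on $C$ in its first argument. Then $E(u\mid\mathcal A)\in C$ and*

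$$\psi\big(E(u\mid\mathcal A),v\big)\le E\big(\psi(u,v)\mid\mathcal A\big).$$

*Proof.* Let $\mu_\omega$ be a regular conditional distribution of $u$ given $\mathcal A$. For almost every $\omega$ it is carried by $C$, so its mean $E(u\mid\mathcal A)(\omega)$ lies in $C$. Integrate the subgradient inequality for $\psi(\cdot,v(\omega))$ at this mean against $\mu_\omega$. □

**Lemma A.2 (Irrelevant Information).** *Let $\mathcal B\subset\mathcal C$ and $\mathcal D$ be σ-algebras such that $P(D\mid\mathcal C)$ is $\mathcal B$-measurable for every $D\in\mathcal D$. If $\mathcal B\subset\mathcal A\subset\mathcal B\vee\mathcal D$, then $E(w\mid\mathcal A)=E(w\mid\mathcal B)$ for every bounded $\mathcal C$-measurable $w$.*

*Proof.* The variable $d:=w-E(w\mid\mathcal B)$ is $\mathcal C$-measurable and satisfies $E(d\mid\mathcal B)=0$. Hence, for $B\in\mathcal B$ and $D\in\mathcal D$,

$$E(d\,1_B1_D)=E\big(d\,1_B\,P(D\mid\mathcal C)\big)=0.$$

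The events $B\cap D$ form a π-system that contains $\Omega$ and generates $\mathcal B\vee\mathcal D$. Thus $E(d\mid\mathcal B\vee\mathcal D)=0$, and so $E(d\mid\mathcal A)=0$. □
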